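# A Spectral Dichotomy for Semilinear Multiple Index Models with Special Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which link functions allow a semilinear model with a fixed number of indexes to be estimated cheaply when there are many regressors. Each index contains one excluded regressor. The excluded regressors have a known conditional density, bounded away from zero on a sufficiently large ball. The other $d$ regressors may be discrete or functionally dependent, subject to a fourth moment condition. If the unknown Lipschitz link has no spectral gap along any subspace, logarithmically many least squares regressions estimate all coefficients at the optimal rate $\sqrt{d/N}$. If it has such a gap, the cost of statistical query algorithms exceeds any given power of $d$ once the scale of the coefficients is large enough. For smooth links with a gap, a reduction from sparse noisy parity gives a conditional lower bound for all algorithms.

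## 1. INTRODUCTION

With normal regressors, one least squares regression recovers the coefficients of an index model up to scale, although the link function is unknown (Brillinger, 1983). Much later work has tried to keep this simplicity without normality. Ruud (1986) reweighted the data by the joint density of the regressors, and Li (1991) relied on linear conditional means. Powell et al. (1989) and Härdle and Stoker (1989) averaged the derivatives of a nonparametric regression. Ai (2001) admitted a linear component and functionally dependent regressors, such as squares and interactions. His idea was that the derivative with respect to an excluded regressor measures the slope of the link, and so can be used to eliminate it. He also outlined an extension to several equations and indexes.

These derivative estimators need a smooth density for all the underlying regressors, and a smoother in as many dimensions. They leave open whether simple estimation is possible when the regressors are numerous and their distribution is unrestricted. The answer depends on the link, and this paper locates the dividing line. We study the model

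$$E\{y\mid v,x\}=x'\alpha_0+F(v+B_0'x),\qquad v\in\mathbb R^J,\quad x\in\mathbb R^d, \tag{1.1}$$

where $B_0$ is $d\times J$ and $F$ is an unknown Lipschitz function. The number of indexes $J$ is fixed, while $d$ may be proportional to the sample size $N$. The elements of $v$ are the excluded, or special, regressors. All others are collected in $x$, and any of them may appear in both parts of (1.1). Ai's model is the case $J=1$.

The *spectrum* of $F$ is the support of its Fourier transform, taken as a tempered distribution. Let $P_V$ denote the orthogonal projection on a subspace $V$ of $\mathbb R^J$.

**Definition.** $F$ has a *gap along* $V\ne\{0\}$ if, for some $\lambda>0$, its spectrum contains no $\xi$ with $0<|P_V\xi|<\lambda$. It is *gapless* if it has a gap along no such $V$.

Suppose that the conditional density of $v$ given $x$ is known, as it is when $v$ is a randomized price or bid. Suppose also that it is bounded away from zero on a large enough ball, and that linear combinations of $x$ have bounded kurtosis. We prove the following dichotomy.

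* If $F$ is gapless, a sequence of least squares regressions attains the rate $\sqrt{d/N}$ in $O(Nd^2)$ operations (Theorem 1).
* If $F$ has a gap, then for every $K$ there is a bound on the coefficients, independent of $d$, under which statistical query algorithms have cost of order at least $d^K$. This holds even when $F$ and the distribution of the regressors are known. For smooth $F$, the problem is also as hard as sparse noisy parity (Theorem 3).

The standard links are gapless (see the Appendix). They include every Lipschitz distribution function on $\mathbb R^J$, which covers binary and multinomial choice. They also include $E\min\{\epsilon_0,u_1+\epsilon_1,\dots,u_J+\epsilon_J\}$, the link of a disequilibrium model with $J+1$ unobserved regimes. Monotonicity is not needed: every nonzero link with exponential decay is gapless.

Two examples show why all subspaces must be examined. The Bessel link $J_0(|u|)$ on $\mathbb R^2$ has the unit circle as its spectrum, so it has a gap along the plane but along no line. The link $\sin u_1\tanh u_2$ has a gap along the first axis, whereas $\tanh u_1+\sin u_1\tanh u_2$ is gapless. The low frequencies of the last link say nothing about the second index, which becomes visible only after the first has been estimated.

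Weighting by the inverse conditional density of a special regressor is due to Lewbel (2000), who treated threshold crossing models. Dithering plays the same role in one-bit sensing (Dirksen and Mendelson, 2021). Iterative methods are available for monotone links (Kakade et al., 2011; Khan et al., 2026). For general links, and without special regressors, computational thresholds are known when the regressors are normal or spherically symmetric (Damian et al., 2024; Diakonikolas et al., 2025; Joshi et al., 2025), and Bruna et al. (2023) study departures from normality. Periodic links are known to be hard (Shamir, 2018; Song et al., 2021). To our knowledge, no earlier result characterizes the tractable links in (1.1), even for $J=1$.

Three ideas in the construction have precedents. For one index, our linearization is a form of Beurling's (1945) theorem that the translates of a bounded function approximate the exponentials in its spectrum. Recovering directions one after another resembles the staircase mechanism of Abbe et al. (2023). Reading a direction from an averaged Hessian goes back to Li (1992).

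## 2. ESTIMATOR

ASSUMPTION 0. *Equation (1.1) holds, and $F$ has Lipschitz constant $\Lambda$.*

We write $|\cdot|$ for Euclidean and operator norms. Coefficients are measured by $\|b\|^2=\operatorname{Var}(x'b)$ and $\|B\|^2=\operatorname{tr}\operatorname{Var}(B'x)$. Let $f(v|x)$ be the conditional density of $v$. The tuning constants are bandwidths $L_1,\dots,L_J$ and a radius $M$. None of them changes with $N$ or $d$.

For a trial value $B$, define

$$u=v+B'x,\qquad \Delta=B_0-B,\qquad t=\Delta'x,\qquad I=1\{|B'x|\le M\}.$$

For a weight function $w$ supported in $\{|u|\le2M\}$, put $T[w]=y\,w(u)/f(v|x)$. A change of variable gives, on $\{I=1\}$,

$$E\{T[w]\mid x\}=x'\alpha_0\int w(u)\,du+\int w(u)F(u+t)\,du. \tag{2.1}$$

Below, to *regress* means to run least squares on $(1,x)$ among the observations with $I=1$ and to keep the slope. Averages are also taken over those observations.

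If $\int w=0$, the linear part drops out of (2.1), and at $B=B_0$ what remains is constant. If the remaining term is close to a constant plus $e't$, regressing $T[w]$ estimates the error $\Delta e$. Our task is therefore to find, from the data, weights that make the link nearly linear. We obtain them by smoothing with a *large* bandwidth.

Fix a smooth even function $\rho$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $k_{V,L}$ be the function on $\mathbb R^J$ with Fourier transform $\rho(L|P_V\xi|)e^{-|\xi|^2/2}$, and let $\tilde k_{V,L}(u)=k_{V,L}(u)\rho(|u|/M)$. Let $\mathcal G=\{\tau\in M^{-1}\mathbb Z^J:|\tau|\le M\}$.

Start from $B=0$ and $V_1=\mathbb R^J$. A *sweep* consists of the following steps for $j=1,\dots,J$.

**Selection (first sweep only).** Write $P=P_{V_j}$ and $\tilde k=\tilde k_{V_j,L_j}$. For $\tau\in\mathcal G$, let $\hat H(\tau)$ be the average of the matrix $T[P\,\nabla^2\tilde k(\tau-\cdot)\,P]$. Choose $\tau_j\in\mathcal G$ to maximize $|\hat H(\tau)|/(1+|\tau|/L_j)$. Let $h_j$ be an eigenvalue of $\hat H(\tau_j)$ of largest absolute value, with unit eigenvector $e_j\in V_j$. Set

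$$\varphi_j(u)=e_j'\nabla\tilde k(\tau_j-u)/h_j,\qquad V_{j+1}=V_j\cap e_j^\perp .$$

**Update.** Regress $T[\varphi_j]$, call the slope $\hat b$, and replace $B$ by $B+\hat b e_j'$.

Let $\sigma^2\ge1$ be a bound on the conditional variance of $y$, and put $\nu=\sigma^2d/N$. Run $m=\lceil\frac14\log_2(1/\nu)\rceil$ sweeps. Each selection and each update in sweep $\ell$ uses a fresh subsample of size $n_\ell=\lfloor 2^{\ell-m}N/(8J)\rfloor$. Call the result $\hat B$.

Finally, let $\psi$ be a smooth probability density supported in the unit ball. At $B=\hat B$, regress $T[\psi]$ on a fresh subsample of size $n_m$, and call the slope $\hat\alpha$. If $\nu\ge1$ or a step is undefined, set both estimators to zero.

The procedure uses at most half of the sample and takes $O(Nd^2)$ operations. Its only maximization is over $\mathcal G$, whose size does not depend on $N$ or $d$.

## 3. ASYMPTOTIC RESULTS

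We use the following conditions.

ASSUMPTION 1. *The observations are i.i.d., and $\operatorname{Var}(y\mid v,x)\le\sigma^2$, where $\sigma\ge1$.*

ASSUMPTION 2. *$\operatorname{Var}(x)$ is nonsingular. For some $\kappa,R\ge1$, we have $E(x'b)^4\le\kappa^4\|b\|^4$ for all $b$, and $\|\alpha_0\|,\|B_0\|\le R$.*

ASSUMPTION 3. *The density $f$ is known, and $f(v|x)\ge c>0$ for all $x$ and all $|v|\le3M$.*

For one fixed distribution, the moment condition asks only for finite fourth moments. By hypercontractivity, it holds with $\kappa$ independent of $d$ when $x$ consists of centered polynomials of bounded degree in independent normal variables or fair signs.

**Theorem 1.** *Let $F$ be gapless. Take $L_J$ large enough, then $L_{J-1},\dots,L_1$ and $M$ in turn large enough given the earlier choices. The thresholds depend only on $F$, $\kappa$, $R$ and those choices. Under Assumptions 0–3, for every $z>0$,*

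$$P\left\{\|\hat\alpha-\alpha_0\|+\|\hat B-B_0\|>z\sqrt\nu\right\}\le C\,(z^{-2}+\nu^{3/4}). \tag{3.1}$$

*The constant $C$ depends only on $F$, $\kappa$, $R$, $c$ and the tuning constants.*

A sample of size proportional to $d$ thus suffices for any fixed accuracy. The order $\sqrt\nu$ cannot be improved, since $\alpha_0$ is an ordinary linear regression coefficient when $F$ and $B_0$ are known. The estimator depends on $F$ only through the thresholds for the tuning constants.

For inference we take one more step, at $B=\hat B$, on the unused half of the sample. Let $w=(\varphi_1,\dots,\varphi_J,\psi)'$. Let $\hat\Gamma$ be the square matrix whose $i$-th column is the average of $-T[\partial_iw]$ for $i\le J$, and whose last column is $(0,\dots,0,1)'$. Regress the vector $\hat\Gamma^{-1}T[w]$. Add the first $J$ slopes to the columns of $\hat B$ to obtain $\tilde B$, and call the last slope $\tilde\alpha$. Let $\hat\Omega$ be the Eicker–White covariance matrix of these slopes.

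**Theorem 2.** *In addition to the conditions of Theorem 1, let $d$ and the distribution be fixed, with $\operatorname{Var}(y\mid v,x)$ bounded away from zero. Then $N\hat\Omega=O_p(1)$, and $\hat\Omega^{-1/2}\operatorname{vec}(\tilde B-B_0,\tilde\alpha-\alpha_0)$ converges in distribution to a standard normal vector.*

We turn to the converse. A *statistical query* algorithm (Kearns, 1998) obtains expectations of functions bounded by one, each within a tolerance $\eta$. The quantity $\eta^{-2}$ plays the role of the sample size.

In *$K$-sparse noisy parity*, one observes independent uniform vectors $\zeta\in\{\pm1\}^p$. Each comes with the label $\prod_{j\in S}\zeta_j$, flipped independently with probability $1/4$. The task is to find the set $S$, which has $K$ elements. The known algorithms take time $p^{\Omega(K)}$ (see Valiant, 2015), and it is conjectured that no exponent independent of $K$ is possible.

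**Theorem 3.** *Let $F$ be Lipschitz, with a gap along a subspace of dimension $r$. There are constants $\kappa,s,C>0$, depending only on $F$, with the following properties. Say that an algorithm succeeds if $\|\hat B-B_0\|<s/2$ with probability at least $2/3$.*

*(i) For all $p\ge K\ge1$ there is a family of models satisfying Assumptions 0–3, with $d=rp$, $R=C\sqrt K$ and $\sigma\le C$. All its members have link $F$ and the same distribution of $(v,x)$, in which $v$ is standard normal and independent of $x$. Any statistical query algorithm that succeeds on this family with $Q$ queries of tolerance $\eta$ has*

$$Q\eta^{-2}\ \ge\ \tfrac14\tbinom pK-1. \tag{3.2}$$

*(ii) Suppose also that the derivatives of $F$ of orders $1,\dots,J$ are bounded, which is automatic for $J=1$. Suppose that for every $R$ some algorithm succeeds on all models satisfying Assumptions 0–3 with this $F$, $\kappa$ and $v$, in time $C_R(\sigma d)^b$, where $b$ does not depend on $R$. Then, for every $K$, sparse noisy parity can be solved in time $O(p^{1+b(1+J/2)})$.*

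In (ii) we count real arithmetic operations. Evaluating a specified function of boundedly many variables, or drawing from a specified density in boundedly many variables, has unit cost. Both parts remain true if $v$ has any other fixed distribution with finite moments of all orders.

The next result weakens Assumption 3 in two ways.

**Theorem 4.** *Let $F$ be gapless, let Assumptions 0–2 hold, and choose the tuning constants as in Theorem 1.*

*(i) Replace $f$ in the estimator by a known function $\tilde f$ with $\tilde f\ge c$ on $\{|v|\le3M\}$. Suppose that $\delta(x)=\sup_{|v|\le3M}|f/\tilde f-1|\le1/c$, and put $\delta=(E\,\delta(x)^4)^{1/4}$. If $\delta$ is small enough, (3.1) holds with $z\sqrt\nu+C\delta$ in place of $z\sqrt\nu$.*

*(ii) Suppose that $F$ extends holomorphically, with bounded gradient, to $\{\max_i|\operatorname{Im}u_i|<a\}$ for some $a>0$. Suppose that $f$ is known and bounded below on some ball around the origin, however small. Then, for every $\varepsilon>0$, modified weights give*

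$$P\{\|\hat\alpha-\alpha_0\|+\|\hat B-B_0\|>\varepsilon\}\le C_\varepsilon\nu^{3/4}.$$

For such analytic links, therefore, the dividing line for estimation to a fixed accuracy does not depend on the support of $v$. Knowledge of $f$, on the other hand, cannot simply be dropped.

**Proposition 1.** *For every $\delta\in(0,1/2]$ there are a gapless link on $\mathbb R$ and a positive density $\mu$ with the following property. If the algorithm is not given $f$, but knows that $|f(v|x)/\mu(v)-1|\le\delta$, then (3.2) holds, with $d=p$, on a family of models with this link that satisfy Assumptions 0–2 with $R=C\sqrt K$.*

## 4. CONCLUSION

Excluded regressors are usually introduced to secure identification. Under Assumptions 0–3 they also make estimation cheap, whatever the functional dependence among the other regressors, provided that the link is gapless. Theorem 3 shows that this proviso is necessary, for statistical query algorithms, if the method is to work at every scale of the coefficients.

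The results have limits. Relative to Ai (2001), we need no density for $x$, but we require knowledge of $f$ and, for the full rate, a wider support for $v$. The constants depend on $F$ and may be very large when $J>1$. We do not claim semiparametric efficiency. The lower bounds concern large $R$, and a link with a gap may still be easy when $R$ is small.

## APPENDIX

In the proofs of the positive results, $C_0,C_1,C_2\ge1$ depend only on $J$, $\Lambda$ and $\rho$. The constant $C$ may also depend on $F$, $\kappa$, $R$, $c$ and the tuning constants, and changes from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Applying the triangle inequality in $L^2$ to $|t|^2=\sum_it_i^2$, Assumption 2 gives

$$\||t|\|_4\le\kappa\|\Delta\|. \tag{A.1}$$

For a nonzero subspace $V$ and $L\ge1$, put $P=P_V$ and

$$G=k_{V,L}*F,\quad H=P\,\nabla^2G\,P,\quad \langle\tau\rangle=1+|\tau|/L,\quad \gamma(V,L)=\sup_\tau\frac{|H(\tau)|}{\langle\tau\rangle}.$$

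Define $\tilde G$ and $\tilde H$ in the same way from $\tilde k_{V,L}$. The kernel $k_{V,L}$ is the normal density convolved along $V$ with a function whose $L^1$ norm does not depend on $L$. Since $F$ is Lipschitz, the second and third derivatives of $G$, and of $\tilde G$ when $M\ge1$, are bounded by some $C_0$.

**Lemma 1.** *If $F$ is gapless, then $\inf_V\gamma(V,L)>0$. Moreover, for all $\tau$ and $t$,*

$$|H(\tau+t)-H(\tau)|\le C_1\left\{\gamma(V,L)\langle\tau\rangle|t|/L+|t-Pt|\right\}. \tag{A.2}$$

*Proof.* The spectrum contains a point $\xi$ with $0<|P\xi|<1/(2L)$. The Fourier multiplier taking $F$ to $\operatorname{tr}H$ is $-|P\xi|^2\rho(L|P\xi|)e^{-|\xi|^2/2}$, which does not vanish near that point. Hence $\gamma(V,L)>0$. Among subspaces of one dimension, changing $V$ rotates the kernel, so $H(\tau)$ is continuous in $V$. Thus $\gamma(\cdot,L)$ is positive and lower semicontinuous on finitely many compact sets, and its infimum is positive.

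Let $\chi$ be the function on $V$ with Fourier transform $\rho(|\xi|/2)$. Convolution along $V$ with $\chi$, rescaled by $L$, leaves $H$ unchanged. So for $t\in V$,

$$H(\tau+t)-H(\tau)=\int_V\{\chi(z+t/L)-\chi(z)\}\,H(\tau-Lz)\,dz .$$

We have $|H(\tau-Lz)|\le\gamma(V,L)\langle\tau\rangle(1+|z|)$. Also

$$\int_V|\chi(z+a)-\chi(z)|(1+|z|)\,dz\le C_1|a|,$$

by the mean value theorem if $|a|\le1$ and by the triangle inequality otherwise. This proves (A.2) for $t\in V$. The bound on the third derivatives of $G$ handles the component $t-Pt$. ∎

**Choice of tuning constants.** Let $C_2=2C_0+32C_1$. Put $\gamma_j=\inf_V\gamma(V,L_j)$ and $\varepsilon_j=36C_2\kappa^2R/L_j$. Choose $L_J,\dots,L_1$ in this order so that

$$\varepsilon_J\le1/8,\qquad \varepsilon_{j-1}\le\min\{\varepsilon_j/2,\ \gamma_j/(4L_j)\}. \tag{A.3}$$

Then choose $M\ge11\kappa^2R$ so large that, for every $j$ and $V$, with $L=L_j$,

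$$\sup_\tau|\tilde H(\tau)-H(\tau)|\le\gamma_j/L_j,\qquad \max_{\tau\in\mathcal G}|H(\tau)|/\langle\tau\rangle\ge\tfrac34\gamma(V,L_j). \tag{A.4}$$

The first requirement can be met because $\nabla(\tilde k-k)\to0$ in $L^1$ as $M\to\infty$, uniformly in $V$. For the second, $|H|/\langle\cdot\rangle$ has Lipschitz constant at most $2C_0$, and its supremum is attained where $|\tau|\le C_0L_j/\gamma_j$.

**Lemma 2.** *Suppose $\|B\|\le3R$. Then $P\{I=1\}\ge1/4$. Let $T$ satisfy $E\{T|x\}=b_0+x'b+\zeta(x)$ on $\{I=1\}$, and $\|I\,E\{T^2|x\}\|_2\le C\sigma^2$. If $n\ge Cd$, then outside an event of probability $1/n$ the slope from $n$ observations satisfies*

$$\|\hat b-b\|\le2\|I\zeta\|_2+W,\qquad EW^2\le C\sigma^2d/n .$$

*Proof.* Let $\bar x=(1,x')'$ and $\Sigma=E\,I\bar x\bar x'$. Splitting $\bar x'\theta$ into its mean and the remainder gives $\|\bar x'\theta\|_4\le3\kappa\|\bar x'\theta\|_2$. Markov's inequality gives $P\{I=0\}\le(3\kappa R/M)^4$. By the Cauchy–Schwarz inequality,

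$$E(1-I)(\bar x'\theta)^2\le81\kappa^4R^2M^{-2}E(\bar x'\theta)^2\le\tfrac34E(\bar x'\theta)^2 .$$

Thus $\Sigma\succeq\frac14E\bar x\bar x'$, and in particular $P\{I=1\}\ge1/4$. The slope part of any $\theta$ has norm at most $2|\Sigma^{1/2}\theta|$, and $\|I\bar x'\theta\|_4\le6\kappa|\Sigma^{1/2}\theta|$.

We use Theorem 3.1 of Oliveira (2013). For i.i.d. vectors $X_i\in\mathbb R^q$ with second moment matrix $\Sigma$ and $\|X'\theta\|_4^2\le h\,\theta'\Sigma\theta$ for all $\theta$, it states that the sample second moment matrix satisfies

$$\hat\Sigma\succeq\Big(1-C_*h\sqrt{(q+2\log(2/\beta))/n}\Big)\Sigma$$

with probability at least $1-\beta$, where $C_*$ is an absolute constant. Taking $X=I\bar x$ and $\beta=1/n$ gives $\hat\Sigma\succeq\Sigma/2$.

The population coefficient $\theta^*=\Sigma^{-1}E\,I\bar xT$ satisfies $|\Sigma^{1/2}(\theta^*-(b_0,b')')|\le\|I\zeta\|_2$. The sample coefficient is $\theta^*+\hat\Sigma^{-1}U$, where $U$ is the sample mean of the centered vector $I\bar x(T-\bar x'\theta^*)$. The asserted inequality therefore holds with $W=4|\Sigma^{-1/2}U|$. Each of the $d+1$ coordinates of $\Sigma^{-1/2}I\bar x$ has $L^4$ norm at most $6\kappa$, and $\|I\bar x'\theta^*\|_4\le6\kappa\|IT\|_2\le C\sigma$. Another use of the Cauchy–Schwarz inequality gives $EW^2\le C\sigma^2d/n$. ∎

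For a weight with $|w|\le C$, Assumption 3 gives $E\{T[w]^2|x\}\le C\{\sigma^2+(x'\alpha_0)^2+|t|^2\}$ on $\{I=1\}$. The moment condition of Lemma 2 thus holds whenever $\|\Delta\|\le2R$.

At step $j$, write $t^\perp=t-P_{V_j}t$, $\Delta^\perp=\Delta-\Delta P_{V_j}$ and $g_j(t)=\int\varphi_j(u)F(u+t)\,du$.

**Lemma 3.** *Suppose that $\|\Delta\|\le2R$ and $\|\Delta^\perp\|\le R\gamma_j/L_j$ at the $j$-th selection. With conditional probability at least $1-C\sigma^2/n_1$, we have $|h_j|\ge\gamma_j/2$ and, for all $t\in\mathbb R^J$,*

$$|g_j(t)-g_j(0)-e_j't|\le C_2(\kappa R+|t|)|t|/L_j+C_2|t^\perp|/\gamma_j. \tag{A.5}$$

*Proof.* Write $L=L_j$ and $\gamma=\gamma(V_j,L)\ge\gamma_j$. By (2.1), $\hat H(\tau)$ estimates $E\{\tilde H(\tau+t)\mid I=1\}$. Apply Chebyshev's inequality to its numerator and denominator. With the stated probability, the sampling error is at most $\gamma_j/L$ throughout $\mathcal G$.

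By (A.1) and Lemma 2, $E\{|t|\mid I=1\}\le8\kappa R$ and $E\{|t^\perp|\mid I=1\}\le4\kappa R\gamma_j/L$. Hence (A.2) and (A.4) give

$$|\hat H(\tau)-H(\tau)|\le14C_1\kappa R\,\gamma\langle\tau\rangle/L\le\gamma\langle\tau\rangle/8,\qquad\tau\in\mathcal G .$$

The second part of (A.4) now implies $|h_j|\ge\gamma\langle\tau_j\rangle/2\ge\gamma_j/2$.

We have $g_j(t)=e_j'\nabla\tilde G(\tau_j+t)/h_j$ and $e_j=\hat H(\tau_j)e_j/h_j$. For $a\in V_j$ it follows that

$$|P\nabla g_j(a)-e_j|\le\frac{|\tilde H(\tau_j+a)-\hat H(\tau_j)|}{|h_j|}\le\frac{2(1+C_1|a|+14C_1\kappa R)}{L}\le\frac{C_2(\kappa R+|a|)}{L}.$$

Integrate this bound from $0$ to $Pt$. From $Pt$ to $t$, use $|\nabla g_j|\le2C_0/\gamma_j$. ∎

**Proof of Theorem 1.** We may assume that $\nu$ is smaller than a fixed constant, since otherwise (3.1) is trivial. Then $\sigma^2d/n_1\le C\nu^{3/4}$, and every subsample is large enough for Lemma 2.

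Consider an update at which $\|\Delta\|\le2R$ and the conclusion of Lemma 3 holds for $\varphi_j$. Since $\int\varphi_j=0$, we have $E\{T[\varphi_j]|x\}=g_j(t)$. Apply Lemma 2 with $b=\Delta e_j$, and bound the remainder by (A.5) and (A.1). Using (A.3), the updated error $\Delta_+$ satisfies

$$\|\Delta_+e_j\|\le\frac{\varepsilon_j}{6}\left(\|\Delta\|+\frac{\|\Delta^\perp\|}{\varepsilon_{j-1}}\right)+W_{\ell j},\qquad EW_{\ell j}^2\le\frac{C\sigma^2d}{n_\ell}, \tag{A.6}$$

outside an event of probability $1/n_\ell$. The term in $\Delta^\perp$ is absent for $j=1$. The update does not change $\Delta$ on $e_j^\perp$.

Set $W_{\ell j}=0$ if the conditions for (A.6) fail, and put $Z_\ell=3\sum_jW_{\ell j}/\varepsilon_j$. Let $\mathcal E$ be the event that all $Z_\ell\le R/2$, and that Lemmas 2 and 3 deliver their conclusions whenever their hypotheses hold. Then

$$P(\mathcal E^c)\le C\sum_\ell\sigma^2d/n_\ell\le C\nu^{3/4}.$$

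Work on $\mathcal E$. Let $D_\ell$ be the value of $\|\Delta\|$ after sweep $\ell$, so that $D_0\le R$. Suppose $D_{\ell-1}\le R$, and put $X=D_{\ell-1}+Z_\ell\le2R$. We show by induction on $j$ that step $j$ leaves $\|\Delta e_j\|\le\varepsilon_jX$.

Before step $j$, the induction hypothesis and (A.3) give

$$\|\Delta^\perp\|\le2\varepsilon_{j-1}X\le R\gamma_j/L_j,\qquad\|\Delta\|\le D_{\ell-1}+X/4\le\min\{2X,2R\},$$

with $\Delta^\perp=0$ for $j=1$. So Lemma 3 applies in the first sweep, and (A.6) applies in every sweep. The three terms of (A.6) are each at most $\varepsilon_jX/3$, which completes the induction.

The $e_j$ form an orthonormal basis, and $\sum_j\varepsilon_j\le1/4$. Therefore $D_\ell\le(D_{\ell-1}+Z_\ell)/4\le R$. Iterating,

$$D_m\le4^{-m}R+\sum_{\ell=1}^m4^{\ell-m}Z_\ell .$$

Since $4^{-m}\le\sqrt\nu$ and $\|Z_\ell\|_2\le C2^{(m-\ell)/2}\sqrt\nu$, the right side has $L^2$ norm at most $C\sqrt\nu$.

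Finally, (2.1) shows that $E\{T[\psi]|x\}$ differs from a constant plus $x'\alpha_0$ by at most $\Lambda|t|$. Lemma 2 gives $\|\hat\alpha-\alpha_0\|\le2\Lambda\kappa D_m+W$ with $EW^2\le C\nu$. Markov's inequality yields (3.1). ∎

**Proof of Theorem 2.** Condition on the first half of the sample. With probability tending to one $\mathcal E$ holds, and $\Delta=O_p(N^{-1/2})$. Let $g(t)=\int w(u)F(u+t)\,du$, whose first two derivatives are bounded by $C$. Let $\Gamma$ have columns $\partial_1g(0),\dots,\partial_Jg(0)$ and $(0,\dots,0,1)'$.

Linearizing (A.5) at zero gives

$$|e_j't|\le|\nabla g_j(0)'t|+\frac{\varepsilon_j}{6}\left(|t|+\frac{|t^\perp|}{\varepsilon_{j-1}}\right).$$

The induction following (A.6) then yields $|t|\le C\max_j|\nabla g_j(0)'t|$. Hence $|\Gamma^{-1}|\le C$.

By (2.1), $E\{-T[\partial_iw]|x\}=\partial_ig(t)$, so $\hat\Gamma-\Gamma=O_p(N^{-1/2})$. The last column of this difference is zero. Also

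$$E\{T[w]|x\}=g(0)+\Gamma(t',x'\alpha_0)'+O(\min\{|t|,|t|^2\}).$$

Put $\xi=T[w]-E\{T[w]|x\}$. It follows that $(\tilde B-B_0,\tilde\alpha-\alpha_0)$ equals the matrix of slopes from regressing $\hat\Gamma^{-1}\xi$, up to $O_p(N^{-1})$.

For any vector $a$, the definition of $\Gamma$ gives $|\Gamma'a|\le C\int|a'w|$. Together with the Cauchy–Schwarz inequality, this shows that on $\{I=1\}$,

$$\operatorname{Var}(a'\xi\mid x)\ge C^{-1}\int\frac{(a'w)^2}{f}\ge C^{-1}\Big(\int|a'w|\Big)^2\ge C^{-1}|a|^2 .$$

The centered vectors $I\xi\otimes\bar x$ thus have uniformly nonsingular variance. They are dominated by $C|\bar x|(1+|x|+|y-E\{y|v,x\}|)$, which is square integrable and does not depend on $N$. Lindeberg's theorem applies to them, and the weak law for uniformly integrable arrays applies to their outer products. The fitted residuals differ from $\hat\Gamma^{-1}\xi$ by at most $O_p(N^{-1/2})|\bar x|$. So $N\hat\Omega$ differs by $o_p(1)$ from $N$ times the conditional variance of the leading term, and the result follows. ∎

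**Lemma 4.** *If a Lipschitz function $F$ has a gap along $V$, with constant $\lambda$, then $F=F_1+F_0$, where:*

*(a) for some vector $a$, $F_1(u+t)=F_1(u)+a't$ for all $u$ and all $t\in V$;*

*(b) $F_0$ is bounded, with spectrum in $\{|P_V\xi|\ge\lambda/4\}$.*

*There is a positive radial Schwartz density $\mu$ on $V$ whose Fourier transform is supported in $\{|\xi|\le\lambda/8\}$, and*

$$\int_VF_0(u+t)\mu(t)\,dt=0\quad\text{for all }u. \tag{A.7}$$

*Proof.* Let $F_1$ be the convolution of $F$ along $V$ with the function whose Fourier transform is $\rho(2|\xi|/\lambda)$. Then (b) holds, boundedness being a consequence of the Lipschitz property. The spectrum of $F_1$ lies in $V^\perp$, so $F_1$ is a polynomial along each translate of $V$. Being Lipschitz on $\mathbb R^J$, it is affine along each translate, with a common slope.

To construct $\mu$, square a real radial Schwartz function with small enough spectrum, normalize it, and convolve the result with itself. The spectra in (A.7) are then disjoint. ∎

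**The examples of Section 1.** Suppose a distribution function $F$ had a gap along $V$. Boundedness forces $a't=0$ on $V$, so $\int_V F(u+t)\mu(t)\,dt=F_1(u)$ is invariant under translation along $V$. The subspace $V$ contains a vector with a negative coordinate, and translation in that direction sends the integral to zero. Since $\mu>0$, we obtain $F=0$, which is impossible.

If a concave $F$ has a gap along $V$, then $F(u+t)-a't$ is bounded and concave on $V$, hence constant. The disequilibrium link has the different limiting slopes $\min\{0,e_1,\dots,e_J\}$ and $\max\{0,e_1,\dots,e_J\}$ along any nonzero direction $e$. It is therefore gapless.

A nonzero link with exponential decay has an analytic Fourier transform, so its spectrum is all of $\mathbb R^J$. The spectrum of $\tanh u_1+\sin u_1\tanh u_2$ consists of the lines $\xi_2=0$ and $\xi_1=\pm1$, and the definition can be checked directly.

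**Proof of Theorem 3.** Use Lemma 4. Let $x$ consist of $p$ independent blocks $x_j\in V$ with density $\mu$, and put $s^2=E|x_1|^2$. For a set $S$ of size $K$, define $B_0$ and $\alpha_0$ by

$$B_0'x=x_S:=\sum_{j\in S}x_j,\qquad x'\alpha_0=-a'x_S .$$

Assumption 2 holds with $R=C\sqrt K$ and with $\kappa$ depending only on $\mu$. An estimate within $s/2$ of $B_0$ determines $S$, by thresholding its blocks. For $\sigma\ge\max\{1,\sup|F_0|\}$, let

$$y=F_1(v)+\sigma\xi,\qquad\xi\in\{\pm1\},\qquad E\{\xi\mid v,x\}=F_0(v+x_S)/\sigma. \tag{A.8}$$

Then (1.1) and Assumption 1 hold. We may assume $F_0\ne0$, since otherwise the distribution does not depend on $S$.

*(i)* We use the orthogonality argument of Blum et al. (1994). Take $\sigma=\max\{1,\sup|F_0|\}$. Let $P_0$ be the law in which $\xi$ is an independent fair sign. The likelihood ratio of (A.8) with respect to $P_0$ is $1+Y_S$, where $Y_S=\xi F_0(v+x_S)/\sigma$. If $S\ne S'$, integrate first over a block $x_j$ with $j\in S\setminus S'$. By (A.7), $E_0Y_SY_{S'}=0$.

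We need only the bound $|Y_S|\le3/2$. For a query $q$ with $|q|\le1$, Bessel's inequality gives $\sum_S(E_0\,qY_S)^2\le9/4$. The answer $E_0q$ is therefore admissible for all but $9/(4\eta^2)$ sets $S$. Fix the algorithm's random choices and answer every query in this way. Its output is then the same for all but $9Q/(4\eta^2)$ sets, and is correct for at most one of them. Averaging over $S$ and the random choices gives $9Q/(4\eta^2)+1\ge\frac23\binom pK$, which implies (3.2).

*(ii)* Constants may now depend on $K$ and $b$. Fix an integer $k>b(1+J/2)$. Choose a real Schwartz function $\chi$ on $\mathbb R^J$, with spectrum in the unit ball, such that $|\chi(u)-1|\le C|u|^k$. It suffices to give its Fourier transform the right integral and vanishing moments of orders $1,\dots,k-1$.

Put $F_2(u)=F_0(u)\chi(u/p)$. Its derivatives of orders $0,\dots,J$ have $L^2$ norms $O(p^{J/2})$. Hence

$$F_2(u)=\int e^{i\omega'u}\hat F_2(\omega)\,d\omega,\qquad A:=\int|\hat F_2|\le Cp^{J/2}.$$

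For large $p$, $\hat F_2$ vanishes unless $|P_V\omega|>\lambda/8$. Set $\sigma=\max\{1,\sup|F_0|,2^{K+1}A\}$.

Given a parity observation $\zeta$ with label $\xi_0$, proceed as follows.

1. Draw $v$ from its distribution, $\omega$ from the density $|\hat F_2|/A$, and $\theta$ uniformly from $[0,2\pi]$, all independently.
2. Draw the $x_j$ independently from $\mu(x_j)\{1+\zeta_j\cos(\omega'x_j+\theta)\}$. This is a density because the Fourier transform of $\mu$ vanishes at $P_V\omega$.
3. Draw a sign $\xi$ with mean $(2^{K+1}A/\sigma)\,\xi_0\cos(\omega'v+\arg\hat F_2(\omega)-K\theta)$, and set $y=F_1(v)+\sigma\xi$.

Averaging over $\zeta$ shows that $x$ has density $\prod_j\mu(x_j)$, independently of $(v,\omega,\theta)$, and that

$$E\{\xi_0\mid x,v,\omega,\theta\}=\tfrac12\prod_{j\in S}\cos(\omega'x_j+\theta).$$

Expanding the cosines in exponentials gives the identity

$$\frac1{2\pi}\int_0^{2\pi}\cos(a_0-K\theta)\prod_{j\in S}\cos(a_j+\theta)\,d\theta=2^{-K}\cos\Big(a_0+\sum_{j\in S}a_j\Big).$$

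Averaging over $\theta$ and then over $\omega$, we obtain $E\{\xi\mid v,x\}=F_2(v+x_S)/\sigma$.

The simulated observation is thus within total variation distance $E|F_2-F_0|(v+x_S)\le Cp^{-k}$ of model (A.8). The assumed algorithm reads at most $C(\sigma d)^b\le Cp^{b(1+J/2)}=o(p^k)$ observations. It therefore finds $S$ from the simulated data with probability at least $2/3-o(1)$. Each observation costs $O(p)$ operations. ∎

**Proof of Theorem 4.** Suppose that each response is replaced by one whose conditional mean, on $\{I=1\}$, differs from (2.1) by at most $\eta$ in $L^2$. Suppose also that it satisfies the moment condition of Lemma 2, possibly with a larger constant.

The selection averages then acquire a bias of order $\eta$. For small $\eta$ this is absorbed in the allowance $\gamma_j/L_j$ of Lemma 3. In Lemma 2, $W$ is replaced by $W+2\eta$. Each $Z_\ell$ thus increases by at most $C'\eta\le R/2$, and the induction, which used only $Z_\ell\le R$, is unchanged. So (3.1) holds with $z\sqrt\nu+C'\eta$. The constant $C'$ and the threshold for $\eta$ do not depend on the constant in the moment condition.

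*(i)* The conditional means change by at most $C\delta(x)(1+|x'\alpha_0|+|t|)$, which has $L^2$ norm at most $C\delta$. The moment condition holds because $f/\tilde f^2$ is bounded.

*(ii)* Let $\mathcal H$ be the class of functions that are holomorphic on the given tube, real on $\mathbb R^J$, and have gradient bounded by the given constant. For every $x$, it contains the function $v\mapsto x'\alpha_0+F(v+B_0'x)$.

The change of variables $z_i=\tanh(\pi v_i/(4a))$ maps the tube onto the unit polydisc. For $h\in\mathcal H$, the functions $h-h(0)$ are uniformly bounded on each smaller closed polydisc. Their Taylor series in $z$ therefore converge uniformly over $\mathcal H$ and over real $|v^*|\le3M$. Truncating the series approximates $h(v^*)$ by a finite linear combination of $h(0)$ and derivatives of $h$ at zero, with bounded coefficients that depend only on $v^*$.

Replace each of these values by its average against a smooth density of very small support, and integrate by parts. By Cauchy's estimates, the additional error is uniformly small. For any $\eta'>0$ we obtain a bounded function $\Omega(v^*,v)$, supported in $v$ inside the given ball, such that

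$$\Big|\int\Omega(v^*,v)h(v)\,dv-h(v^*)\Big|\le\eta'\qquad(h\in\mathcal H,\ |v^*|\le3M).$$

Replace each weight $w(v+B'x)$ by $\int w(v^*+B'x)\,\Omega(v^*,v)\,dv^*$. The conditional mean changes by at most $\eta'\int|w|$, and the moment condition holds with a constant that depends on $\Omega$. Choose $\eta'$ so that $C'\eta\le\varepsilon/2$, and take $z=\varepsilon/(2\sqrt\nu)$. ∎

**Proof of Proposition 1.** Let $G(u)$ be the positive multiple of $\int_0^u z^{-1}\sin(z/4)\,dz$ with $\sup|G|=\delta/2$. Its spectrum is $[-1/4,1/4]$, so $F=\sin+\,G$ is gapless. Put $\pi(u)=1-2G(u)\sin u$. Then

$$\pi(u)F(u)=\sin u+G(u)\cos2u-2G(u)^2\sin u .$$

Both $\pi-1$ and $\pi F$ therefore have spectra in $\{|\xi|\ge1/2\}$.

Let $\mu$ be a positive even Schwartz density with spectrum in $[-1/4,1/4]$, and let the $x_j$ be independent with density $\mu$. Set $f(v|x)=\mu(v)\pi(v+x_S)$, which integrates to one because the spectra of $\mu$ and $\pi-1$ are disjoint. Let $y=\pm2$ have conditional mean $F(v+x_S)$.

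Under the reference law, $v$ has density $\mu$ and is independent of $x$, and $y/2$ is an independent fair sign. The likelihood ratio is $1+Y_S$, where

$$Y_S=(\pi-1)(v+x_S)+\tfrac y4(\pi F)(v+x_S),\qquad|Y_S|\le3/2 .$$

Integration over any $x_j$ with $j\in S$ annihilates $Y_S$. The $Y_S$ are thus orthogonal, and the proof of Theorem 3(i) applies. ∎

## REFERENCES

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *Conference on Learning Theory*.

Ai, C. (2001). A modified average derivatives estimator. *Econometric Reviews* 20.

Beurling, A. (1945). Un théorème sur les fonctions bornées et uniformément continues sur l'axe réel. *Acta Mathematica* 77.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Symposium on Theory of Computing*.

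Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Bruna, J., Pillaud-Vivien, L. and Zweig, A. (2023). On single index models beyond Gaussian data. arXiv:2307.15804.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Dirksen, S. and Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *Journal of the European Mathematical Society* 23.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association* 84.

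Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *Advances in Neural Information Processing Systems* 24.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.

Khan, S., Tamer, E. and Yao, Q. (2026). SS-BGD: a sphere sieve batch gradient descent algorithm for selective-labels models. arXiv:2612.06149.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *Journal of the American Statistical Association* 87.

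Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. *Journal of Econometrics* 32.

Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *Journal of Machine Learning Research* 19.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Advances in Neural Information Processing Systems* 34.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62.
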